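# Speed thresholds for circulating a time-varying closed path with a constant-airspeed UAV

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a closed path may change if a fixed wing UAV, flying at constant airspeed in a constant wind, has to go around it. The paths are smooth simple closed curves of bounded length, and $\mu$ is the ratio of their largest normal speed, relative to the air, to the airspeed. For $\mu<1$ the UAV can stay on the path. We show that it may nevertheless be unable to circulate it, in the sense that two UAVs flying along the path in opposite directions eventually stop meeting. The threshold value of $\mu$ is exactly $1/\sqrt2$ for ellipses. It is $(4+o(1))/K$ for paths of total absolute curvature at most $K\to\infty$, and $d^{-2+o(1)}$ for zero sets of polynomials of degree at most $d\to\infty$. Our examples defeat every guidance law whose tracking error stays sufficiently small, whatever bank angle it uses.

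## I. INTRODUCTION

Monitoring missions often require an unmanned aerial vehicle (UAV) to fly repeatedly around a region. Garcia de Marina, Kapitanyuk, Bronz, Hattenberger and Cao [1], building on [2], gave a vector field algorithm that steers a fixed wing UAV onto the zero set of a function, assuming that the airspeed exceeds the wind speed. Their theorem concerns a fixed path. They also propose the approach for time-varying paths, and their motivating example is the boundary of a travelling cloud, modelled as a section of a slowly changing paraboloid. We ask how far this extension can go.

Convergence to a moving path has been studied in several settings. Paths attached to a moving frame are treated in [3], [4], and time-varying implicit curves for fully actuated robots in [5]. The closest work to ours is [6], where a constant-speed robot tracks a deforming level curve. There the basic speed requirement is that the robot be faster than the normal motion of the curve. For a fixed closed path in wind this is exactly the assumption of [1].

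On a fixed closed path, a vehicle that stays on the path and never stops also goes around it. On a deforming path this implication fails, because new length can appear ahead of the vehicle while old length disappears behind it. To the best of our knowledge, the speed at which this failure begins has not been determined.

We determine it for three classes of smooth simple closed paths of bounded length, in terms of the ratio $\mu$ of normal speed to airspeed. Firstly, for ellipses, the cloud model and benchmark of [1], the threshold is $1/\sqrt2$ instead of $1$. Secondly, for total absolute curvature at most $K$ it is asymptotic to $4/K$, so no positive speed is slow enough for all shapes. Thirdly, for implicit polynomials of degree at most $d$ it is $d^{-2+o(1)}$.

The sufficient conditions have short proofs, and most of the work lies in the matching examples. The labelling that we use for ellipses comes from optimal transport between Gaussian measures [7]. Lengthening a curve by nested corrugations goes back to von Koch [8] and Nash [9]. Here the corrugations open slowly ahead of a moving point and close slowly behind it.

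Section II defines circulation. Section III treats ellipses and bounded total curvature. Section IV realizes the obstruction with polynomials and discusses flight constraints. Section V concludes.

## II. PROBLEM DEFINITION

We use the model of [1],
$$\dot p=s\,m(\psi)+w,\qquad \dot\psi=u,$$
where $s>0$ is the airspeed, $w$ is the constant wind and $m(\psi)=(\cos\psi,\sin\psi)$. We work in the frame of the air, $z=p-wt$, where $\dot z=s\,m(\psi)$.

A *moving path* is a family of simple closed curves
$$\mathcal P_t=\{z:\varphi(z,t)=0\},\qquad t\ge0,$$
where $\varphi$ is $C^\infty$, is negative inside $\mathcal P_t$, and has $\nabla\varphi\neq0$ on $\mathcal P_t$. Let $n$ be the outer unit normal, $\tau$ the counterclockwise unit tangent and $\kappa$ the curvature. The normal speed and the *speed ratio* are
$$\nu=-\frac{\partial_t\varphi}{\|\nabla\varphi\|},\qquad \mu=\frac1s\sup_{t\ge0}\max_{\mathcal P_t}|\nu|.$$
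We call a moving path *periodic* if it repeats after a fixed time up to a translation.

**Assumption 2.1.** The lengths of the curves $\mathcal P_t$ are bounded by a constant $L$, and $\mu<1$.

A closed path fixed to the ground has $\mu=\|w\|/s$, so this extends the assumption of [1].

A UAV that stays on the path must have velocity
$$\dot z=\nu n\pm\sqrt{s^2-\nu^2}\;\tau. \tag{1}$$
We call the solutions of (1) *positive* and *negative flights*. They do not depend on the guidance law.

A *labelling* is a smooth regular counterclockwise parametrization $X(\xi,t)$ of $\mathcal P_t$ by $\xi\in\mathbb R/\mathbb Z$. In a labelling, (1) becomes a smooth scalar differential equation that is $1$-periodic in $\xi$. Let $\xi_+(t),\xi_-(t)\in\mathbb R$ be continuous labels of a positive and a negative flight.

**Definition 2.2.** The path is *circulable* if $\xi_+(t)-\xi_-(t)\to\infty$.

This does not depend on the starting points, since flights of the same sign cannot cross. It does not depend on the labelling, since relabelling changes a difference of labels by less than $1$. Moreover, $\xi_+-\xi_-$ has positive derivative whenever it is an integer. Hence the path is circulable exactly when opposite flights meet at arbitrarily late times. Otherwise there is no labelling in which both complete infinitely many laps, each in its own direction.

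The *threshold* of a class of paths is the infimum of $\mu$ over its non-circulable members that satisfy Assumption 2.1, or $1$ if there are none. Our goal is to compute thresholds. The following criterion will be useful.

**Lemma 2.3.** *Let $\zeta_+(t),\zeta_-(t)\in\mathcal P_t$ be smooth motions that never meet. Suppose that $\|\dot\zeta_\pm\|>s$ and $\pm\tau\cdot\dot\zeta_\pm>0$. Then the path is not circulable. If the path and the two motions are jointly periodic, there is also $\delta>0$ such that no trajectory with $\|\dot z\|\le s$ that stays within $\delta$ of the path can overtake $\zeta_+$ or $\zeta_-$.*

*Proof.* The normal component of $\dot\zeta_\pm$ is $\nu$, so its tangential component exceeds $\sqrt{s^2-\nu^2}$ in modulus. Choose labels $\theta_-<\theta_+<\theta_-+1$ for the two motions. By (1), a flight of either sign that starts in $(\theta_-,\theta_+)$ cannot reach an end of this moving interval. For two such flights $\xi_+-\xi_-<1$ forever.

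For the second claim, attach to each motion $\zeta$ a segment of half-length $r$, centred at $\zeta$ and perpendicular to $\dot\zeta$. It is transversal to the path. By periodicity we can take $r$, and then $\delta$, so small that the two segments cut the $\delta$-neighbourhood of the path in two at all times. When $z$ is on one of the segments,
$$\frac{d}{dt}\Big[(z-\zeta)\cdot\frac{\dot\zeta}{\|\dot\zeta\|}\Big]\le s-\|\dot\zeta\|+O(r)<0 .$$
So $z$ cannot reach that segment from behind. ∎

## III. THRESHOLD ANALYSIS AND PATH DESIGN

### A. Moving ellipses

The idea is to find a labelling whose points are all slower than the UAV. Only their normal speed is prescribed, so we must control their tangential speed.

**Theorem 3.1.** *The threshold for moving ellipses is $1/\sqrt2$. More precisely:*

*(i) If the semi-major axes are at most $a$ and $\mu<1/\sqrt2$, there is a labelling in which every flight completes each lap within time $2\pi a/\big(s(1-\sqrt2\mu)\big)$.*

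*(ii) For every $\mu_0\in(1/\sqrt2,1)$ there are a non-circulable periodic moving ellipse with $\mu<\mu_0$ and a number $\delta>0$ with the following property. No trajectory with $\|\dot z\|\le s$ that starts on the rear half of the ellipse and stays within $\delta$ of it ever reaches its front tip.*

*Proof.* (i) Write the ellipse as $(z-o)^\top Q^{-1}(z-o)=1$, with $o(t)$ and $Q(t)\succ0$ smooth. Let $M(t)$ be the unique solution of
$$MQ+QM=\dot Q .$$
It is symmetric. Solve $\dot A=MA$ with $A(0)=Q(0)^{1/2}$. Then $AA^\top=Q$, since both sides satisfy the same linear differential equation. Thus $X=o+A\,m(2\pi\xi)$ is a labelling, and
$$\partial_tX=\dot o+M(X-o).$$

Let $y$ be a unit eigenvector of $M$ with eigenvalue $\lambda$. Then
$$y\cdot\partial_tX=y\cdot\dot o+\lambda\,y\cdot(X-o)$$
is an affine function of $y\cdot X$. Its extreme values on $\mathcal P_t$ are therefore attained where $n=\pm y$, and there its modulus is $|\nu|\le\mu s$. Applying this to two orthogonal eigenvectors gives
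$$\|\partial_tX\|\le\sqrt2\,\mu s<s. \tag{2}$$

Along a flight, $\dot\xi\,\partial_\xi X=\dot z-\partial_tX$ and $\|\partial_\xi X\|\le2\pi a$. Hence $|\dot\xi|\ge s(1-\sqrt2\mu)/(2\pi a)$. The sign of $\dot\xi$ is that of the flight, because (2) gives $|\tau\cdot\partial_tX|<\sqrt{s^2-\nu^2}$.

(ii) Take $s=1$, choose $1/\sqrt2<c<c'<\mu_0$, and put $T=1/c<\sqrt2$. Since $c'T>1$, there is a smooth $2T$-periodic function $b:\mathbb R\to[1,2]$ with $b(0)=1$, $b(T)=2$ and $|\dot b|\le c'$. For large $a$ consider
$$\mathcal P_t=\{(ct+a\cos\theta,\ b(t)\sin\theta):\theta\in\mathbb R\}.$$
The normal is parallel to $(b\cos\theta,a\sin\theta)$, so $|n_1|\le\min\{1,2/(a|\sin\theta|)\}$. Therefore
$$|\nu|\le c'\big(|n_1|+|\sin\theta|\big)\le c'(1+2/a)<\mu_0 .$$

Let $z$ be a trajectory as in the statement, with $\delta\le1$, and put $x=z_1-ct$, so that $x(0)\le0$. During a time $T$, the quantity $x$ rises by less than $1$ and falls by less than $3$. We prove by induction that $x(kT)\le0$ for all integers $k\ge0$.

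The step is immediate if $x(kT)\le-1$. Otherwise $|x|\le4$ on $[kT,(k+1)T]$, and on this interval
$$\big||z_2|-b\big|\le\eta:=\delta+50/a^2 .$$
Thus $z_2$ changes by at least $1-2\eta$, and $z_1$ increases by at most $\sqrt{T^2-(1-2\eta)^2}$. Since $T^2<2$, this is less than $1=cT$ when $\eta$ is small. The induction is complete.

It follows that $x<1$ at all times, whereas the front tip has $x=a$. In particular, the two flights from the rear tip satisfy $\xi_+-\xi_-<1$ in the labelling $\xi=\theta/2\pi$. ∎

**Remark 3.2.** For circles, $M$ is a multiple of the identity and every direction is an eigenvector. Then $\|\partial_tX\|\le\mu s$, so the threshold for moving circles is $1$.

### B. Design of a slow path that cannot be circulated

We now construct paths with arbitrarily small normal speed to which Lemma 2.3 applies. Let $B$ be the closed unit disc. A *pattern* consists of:

- a smooth function $Z\not\equiv0$, compactly supported in $(-1,1)$, whose graph over $(-1,1)$ lies in the interior of $B$;
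- disjoint closed discs $B_1,\dots,B_N$ of radius $\rho\le1/2$ in the interior of $B$, centred on that graph, such that $Z$ is affine on the horizontal projection of each $B_i$, and $q:=N\rho>1$;
- a smooth nonincreasing function $\alpha$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\int_0^1\alpha=1/2$.

Put
$$h=\max|\alpha'|\,\max|Z|,\qquad V=\int|Z''| .$$
Let $\Gamma_\lambda$ be the graph of $\alpha(\lambda)Z$. Its normal speed with respect to $\lambda$ is at most $h$, and its total absolute curvature is at most $\alpha(\lambda)V$. Let $S_i$ be the orientation-preserving similarity from $B$ onto $B_i$ that maps the upper half-disc to the half above $\Gamma_0$.

We need an implicit form of $\Gamma_\lambda$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$, compactly supported in the interior of $B$. We require $\chi=1$ near the discs $B_i$ and near the set $\{(x,\omega Z(x)):x\in\operatorname{supp}Z,\ 0\le\omega\le1\}$. Define
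$$g(z,\lambda)=\frac{z_2-\omega Z(z_1)}{\sqrt{1+\omega^2Z'(z_1)^2}},\qquad \omega=\alpha(\lambda)\chi(z).$$
The zero set of $g(\cdot,\lambda)$ is $\Gamma_\lambda$, and $\nabla g\ne0$ there. The function $f:=g-z_2$ vanishes for $\lambda\ge1$ and outside $\operatorname{supp}\chi$. Furthermore,
$$g(S_iz,\lambda)=\rho z_2\qquad(z\in B,\ \lambda\le0). \tag{3}$$

*Cells.* Fix $v\in(0,1)$, and let $J$ be the least integer with $q^J\ge2/v$. The cells of level $0$ are the images of $B$ under the translations by $(3i,0)$, $i\in\mathbb Z$. A cell $E=S_E(B)$ of level $j$ has children $S_ES_i(B)$ of level $j+1$. We use the levels $0,\dots,J-1$. Cells of level $j$ are disjoint and have radius $\rho^j$. Given numbers $\lambda_E$, set
$$G(z)=\sum_E\rho^{j(E)}f(S_E^{-1}z,\lambda_E). \tag{4}$$

Call $E$ *active* if $\lambda_E<1$, and suppose that the parent of every active cell of positive level has $\lambda\le0$. By (3) and induction on $j$, on an active cell $E$ of level $j$ the sum of $z_2$ and the terms of level at most $j$ equals
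$$\rho^{j}g(S_E^{-1}z,\lambda_E). \tag{5}$$
Thus $\{z_2+G=0\}$ is a smooth embedded line. It is obtained from the horizontal axis by replacing, level after level, a diameter of each active cell by a copy of $\Gamma_{\lambda_E}\cap B$.

Let $\Sigma$ be this line when all $\lambda_E=0$. Let $\gamma(t)$ traverse $\Sigma$ from left to right at unit speed, with $\gamma(0)=(-3/2,0)$. The times at which $\gamma\in E$ form an interval $I_E$, whose length $L_j$ depends only on the level. Since $\Sigma\cap E$ contains $N^{J-j}$ disjoint segments of length $2\rho^J$, we have
$$L_j\ge2\rho^jq^{J-j},\qquad\text{and also}\qquad L_{j-1}\ge NL_j . \tag{6}$$
The point $\gamma$ advances by $(3,0)$ in time $L_0+1$. Its mean horizontal speed is therefore $c:=3/(L_0+1)<v$.

*Schedule.* Put $T_j=h\rho^j/v$ and $U_j=T_j/(1-\rho)$, so that $U_j=T_j+U_{j+1}$. For a cell of level $j$ let
$$\lambda_E(t)=\frac{\operatorname{dist}(t,I_E)-U_{j+1}}{T_j}. \tag{7}$$
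The cell is active exactly when $\operatorname{dist}(t,I_E)<U_j$. Its parent then has $\lambda<0$, because the parent's interval contains $I_E$. The resulting function $G(z,t)$ is smooth, since $\alpha(\lambda_E(t))=1$ near $I_E$.

*Closing the path.* Let $R=5+2h$. The level-$0$ cell centred at $(3i,0)$ has $cI_E\subset[3i,3i+3]$, and $cU_0\le2h$. So at time $t$ the point $\gamma(t)$ and all active cells lie in $|z_1-ct|<R$.

Fix a smooth function $\Phi_0$, even in $z_2$, whose zero set is a regular convex closed curve. We require that $\Phi_0=|z_2|-3$ on $\{|z_1|\le R,\ 1\le|z_2|\le5\}$ and that $\Phi_0=1$ outside a compact set. It does not depend on $v$. Define
$$\Phi(z,t)=\Phi_0(z_1-ct,z_2)+G(z_1,z_2-3,t)+G(z_1,-z_2-3,t), \tag{8}$$
$$\zeta_-=(\gamma_1,\ \gamma_2+3),\qquad \zeta_+=(\gamma_1,\ -\gamma_2-3).$$
The next lemma collects the properties of this design.

**Lemma 3.3.** *The zero set of $\Phi$ is a periodic moving path with $|\nu|\le v$. The points $\zeta_\pm$ lie on it, never meet, and have velocities $\pm\tau$. Near each of them the path coincides with a fixed copy of $\Sigma$. At all times the total absolute curvature is at most*
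$$2\pi+6VJ+\frac{(1+4\rho)\,hV}{(q-1)\,v}. \tag{9}$$

*Proof.* The zero set is the translated convex curve with two straight pieces modified inside disjoint discs, so it is a simple closed curve. It is translated by $(3,0)$ after time $L_0+1$.

The terms of inactive cells vanish together with all their derivatives. At a point of an active cell, the normal speed is therefore computed from (5), with $E$ the deepest active cell containing the point. It is at most $\rho^jh/T_j=v$. Elsewhere it is at most $c<v$.

Every cell containing $\gamma(t)$ has $\lambda_E(t)<0$, and the terms of all other cells vanish near $\gamma(t)$ for any value of $\lambda$. So $\{z_2+G=0\}$ coincides with $\Sigma$ near $\gamma(t)$. This proves the claims on $\zeta_\pm$, which lie in opposite half-planes.

Each replacement removes a straight segment, so the total absolute curvature is at most $2\pi+2V\sum_E\alpha(\lambda_E(t))$. The intervals $I_E$ of level $j$ are disjoint and have length $L_j$. At most one contains $t$. On either side of $t$, the $i$-th of the remaining intervals is at distance at least $(i-1)L_j$. Since $\alpha$ is nonincreasing, comparison with an integral and (6) give
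$$\sum_{j(E)=j}\alpha(\lambda_E(t))\le3+\frac{2U_{j+1}+T_j}{L_j}\le3+\frac{(1+4\rho)h}{2v}\,q^{j-J}.$$
Summing over $0\le j<J$ yields (9). ∎

### C. Paths of bounded total curvature

Let $\mu^*(K)$ be the threshold for the paths with $\oint_{\mathcal P_t}|\kappa|\le K$ at all times.

**Theorem 3.4.** *For $K\ge2\pi$ we have $\mu^*(K)\ge4/\sqrt{16+K^2}$, and*
$$\lim_{K\to\infty}K\mu^*(K)=4 .$$

*Proof.* Consider a time interval on which a positive and a negative flight do not meet. They divide the path into an arc behind them, of length $\ell_b$, and an arc ahead of them, of length $\ell_a$. The derivative of the length of a moving arc is $\int\kappa\nu$ plus the outward tangential speeds of its two ends. By (1),
$$\frac{d}{dt}(\ell_b-\ell_a)\ge4s\sqrt{1-\mu^2}-\oint|\kappa\nu|\ge s\big(4\sqrt{1-\mu^2}-\mu K\big).$$
The right side is positive when $\mu<4/\sqrt{16+K^2}$. Since $|\ell_b-\ell_a|\le L$, the time interval has length at most
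$$\frac{2L}{s\big(4\sqrt{1-\mu^2}-\mu K\big)} .$$
Hence the path is circulable.

For the converse we use a shallow pattern. Start from the triangular wave on $[-1,1]$ with $l$ periods and slopes $\pm\sigma$, where $0<\sigma<1$. It vanishes at both ends and is extended by zero. Its amplitude is $\sigma/(2l)$, its slope has total variation $(4l+2)\sigma$, and its graph over $[-1,1]$ has length $2\sqrt{1+\sigma^2}$.

Shrink this graph slightly and mollify it to obtain $Z$. Neither the amplitude nor the variation increases, and the straight pieces retain almost all of the length. For small $\rho$, place the discs $B_i$ so that their diameters cover almost all of these pieces. Then $q$ is as close to $\sqrt{1+\sigma^2}$ as we wish. Finally, choose $\max|\alpha'|$ close to $1$. Up to an arbitrarily small error, the coefficient of $1/v$ in (9) is at most
$$\frac{(2+1/l)\,\sigma^2}{\sqrt{1+\sigma^2}-1}=\Big(2+\frac1l\Big)\big(1+\sqrt{1+\sigma^2}\big).$$
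This tends to $4$ as $l\to\infty$ and $\sigma\to0$.

Given $\varepsilon>0$, fix a pattern whose coefficient is less than $4+\varepsilon$. Since $J=O(\log(1/v))$, the bound (9) is at most $(4+\varepsilon)/v$ for all small $v$. For large $K$ take $v=(4+\varepsilon)/K$ and $s=1/(1+\varepsilon)$. By Lemmas 3.3 and 2.3 the path is not circulable. Hence $\mu^*(K)\le(1+\varepsilon)(4+\varepsilon)/K$. The particular value of $s$ is immaterial, because rescaling time preserves $\mu$. ∎

**Remark 3.5.** Convex paths have $K=2\pi$. By Theorems 3.1 and 3.4, their threshold lies between $2/\sqrt{4+\pi^2}\approx0.537$ and $1/\sqrt2\approx0.707$.

## IV. POLYNOMIAL IMPLEMENTATION AND FLIGHT CONSTRAINTS

### A. Paths of bounded degree

In [1] a path is supplied through a formula for $\varphi$, so it is natural to measure its complexity by a degree. Let $\mu^*_d$ be the threshold for the paths such that $\varphi(\cdot,t)$ is a polynomial of degree at most $d$ for every $t$.

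To obtain a good example we approximate each level of (4) separately, on the small region where that level is active.

**Theorem 4.1.** *For every $d\ge2$,*
$$\mu^*_d\ge\frac{4}{\sqrt{16+\pi^2d^2(d-1)^2}} .$$
*For every $\varepsilon>0$ and all sufficiently large $d$, we have $\mu^*_d\le d^{-2+\varepsilon}$.*

*Proof.* The total absolute curvature is the integral over $\theta\in[0,\pi)$ of the number of points where $\tau=\pm m(\theta)$. By Sard's theorem, for almost every $\theta$ these points have $\kappa\neq0$. They are then nondegenerate solutions of $\varphi=m(\theta)\cdot\nabla\varphi=0$, and Bézout's theorem allows at most $d(d-1)$ of them. Thus $K\le\pi d(d-1)$, and Theorem 3.4 gives the first claim. We prove the second in five steps.

*Step 1: a steep pattern.* Let $Z$ be a triangular wave with $l$ periods on $[-1/2,1/2]$ and amplitude $1/2$, vanishing at both ends, with slightly rounded corners. It has $2l-1$ straight pieces of width almost $1/(2l)$ and height almost $1$. Take $\rho=1/(8l)$. Each piece carries $\lfloor2l/3\rfloor$ admissible discs, with centres at heights in $[-1/8,1/8]$ spaced by $3\rho$. So for large $l$ we can take $N=l^2$, and
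$$D:=\frac{\log N}{\log(1/\rho)}$$
is as close to $2$ as we wish.

Fix $l$ and a number $\epsilon>0$. All constants below are independent of $v$, which tends to $0$. Note that $\rho^{-J}$ is bounded by a fixed power of $1/v$.

At each point, $\Phi$ and its derivatives agree with those of $\Phi_0(z_1-ct,z_2)$ or of a shifted or reflected copy of (5). By compactness there is $c_1>0$ such that
$$|\Phi|\le c_1\rho^J\ \Rightarrow\ \|\nabla\Phi\|\ge c_1;\qquad \partial_t\Phi=O(v),\qquad \nabla^2\Phi=O(\rho^{-J}). \tag{10}$$

*Step 2: blocks.* Let $k\ge0$ be the least integer with $N^k\ge h/v$. Then $\rho^{-k}=O(v^{-1/D})$. For each level $j$ put $j'=\max\{j-k,0\}$. For a cell $E'$ of level $j'$, the *block* $(j,E')$ is the sum of the level-$j$ terms of (4) whose cells lie in $E'$.

We claim that $U_j=O(L_{j'})$. If $j\ge k$, then (6) gives $L_{j'}\ge2N^k\rho^j\ge U_j$. If $j<k$, then $L_0\ge4/v$ and $U_j\le2h/v$.

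The block $(j,E')$ vanishes unless $\operatorname{dist}(t,I_{E'})<U_j$, and the intervals $I_{E'}$ are disjoint and have length $L_{j'}$. Hence every time has a neighbourhood on which only $O(1)$ blocks per level are nonzero. This makes $O(J)$ blocks in total.

In the coordinate $y=S_{E'}^{-1}z$, a block is supported in $B$, and its terms lie in disjoint cells of radius at least $\rho^k$. Since $\rho^j/T_j=v/h$, both the block and its time derivative have $C^r$ norm $O_r(v^{-r/D})$ in $y$.

*Step 3: rational approximation.* Let $H$ be smooth and supported in $B$. The substitution $y_i=\tan(\vartheta_i/2)$ turns it into a smooth function on the torus. Let $\Pi H$ be its Fourier sum over the frequencies in $[-d_0,d_0]^2$, viewed again as a function of $y$. Then
$$(1+y_1^2)^{d_0}(1+y_2^2)^{d_0}\,\Pi H$$
is a real polynomial of degree at most $4d_0$. The Fourier coefficients at frequencies of size $i$ are $O_r(i^{-r}\|H\|_{C^r})$, there are $O(i)$ of them, and $|d\vartheta_i/dy_i|\le2$. So for $r\ge4$,
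$$\|H-\Pi H\|_{C^1(\mathbb R^2)}=O_r\big(d_0^{\,3-r}\|H\|_{C^r}\big). \tag{11}$$

Take $d_0=\lceil v^{-1/D-\epsilon}\rceil$. Apply $\Pi$ to every block in its own coordinate $y$. Apply it also to $\Phi_0-1$, after a fixed rescaling that brings its support into $B$. Substituting the results in (8) defines a smooth function $\tilde\Phi$ with the same periodicity as $\Phi$.

The operator applied to a block is linear and independent of time. It therefore commutes with $\partial_t$ and keeps a vanishing block equal to zero. By Step 2 and (11), the difference $\tilde\Phi-\Phi$, its gradient and its time derivative are uniformly
$$O_r\big(J\rho^{-J}d_0^{\,3}v^{\epsilon r}\big).$$
Choosing $r$ large, we obtain for all small $v$
$$|\tilde\Phi-\Phi|+\|\nabla(\tilde\Phi-\Phi)\|+|\partial_t(\tilde\Phi-\Phi)|\le v\rho^J. \tag{12}$$

Near any time, $\tilde\Phi$ is a sum of $O(J)$ rational functions of $z$ with positive denominators. Multiplying by the product of these denominators gives a polynomial in $z$ of degree $O(Jd_0)$. We glue these polynomials with a partition of unity in $t$. The result is a smooth $\varphi$ that equals $\tilde\Phi$ times a positive function and, for small $v$, satisfies
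$$\deg\varphi(\cdot,t)\le v^{-1/D-2\epsilon}. \tag{13}$$

*Step 4: the new path.* By (10) and (12), every convex combination of $\Phi(\cdot,t)$ and $\tilde\Phi(\cdot,t)$ has gradient of norm at least $c_1/2$ on its zero set. These zero sets lie in a common compact set, so they are all diffeomorphic. Hence the whole zero set of $\varphi(\cdot,t)$ is one simple closed curve. The resulting moving path is periodic, and its normal speed is $O(v)$ by (10) and (12).

*Step 5: the obstruction persists.* Let $\zeta$ be either of the motions $\zeta_\pm$, and let $n_0(t)$ be the normal of the old path at $\zeta(t)$. Consider the segment $\zeta+xn_0$, $|x|\le\sqrt v\,\rho^J$. By (10) and (12), on this segment $\nabla\tilde\Phi$ differs by $O(\sqrt v)$ from $\nabla\Phi(\zeta,t)$. The latter vector points along $n_0$ and has norm at least $c_1$.

Since $|\tilde\Phi(\zeta,t)|\le v\rho^J$, the segment contains exactly one zero $\tilde\zeta=\zeta+x(t)n_0$ of $\tilde\Phi$. It is smooth in $t$, and $x=O(v\rho^J)$. The curvature of $\Sigma$ is $O(\rho^{-J})$ by (10) and Lemma 3.3, so
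$$\dot{\tilde\zeta}\cdot\dot\zeta=1+x\,\dot n_0\cdot\dot\zeta=1+O(v).$$

At $\tilde\zeta_\pm$, the tangent $\pm\tau$ of the new path is within $O(\sqrt v)$ of $\dot\zeta_\pm$. The normal component of $\dot{\tilde\zeta}_\pm$ is the normal speed of the new path, which is $O(v)$. Therefore $\pm\tau\cdot\dot{\tilde\zeta}_\pm\ge1-O(v)$. The two motions stay in opposite half-planes, so Lemma 2.3 applies with $s=1/2$.

The path is thus not circulable, and it has $\mu=O(v)$. Given a large $d$, choose $v$ so that the right side of (13) equals $d$. Then
$$\mu^*_d=O\big(d^{-1/(1/D+2\epsilon)}\big).$$
The exponent tends to $-2$ as $D\to2$ and $\epsilon\to0$, which proves the second claim. ∎

### B. Tracking errors and bank angle

The examples are prescribed in advance and do not react to the UAV. By Theorem 3.1(ii) and Lemma 2.3, each has a tolerance $\delta>0$ within which the obstruction applies to every trajectory of airspeed at most $s$. Preview, memory and unlimited bank angles are therefore of no help.

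The failure is not one of convergence either. Each example has a periodic defining function $\varphi$, and the usual two-step design [1], [2], with a feedforward term as in [5], applies to it. Near the path put
$$e=\varphi(z,t),\qquad \nu_d=-\frac{\partial_t\varphi+k_ee}{\|\nabla\varphi\|},\qquad s\,m(\psi_d)=\nu_dn+\sqrt{s^2-\nu_d^2}\;\tau .$$
Use $u=\dot\psi_d-k_d\sin(\psi-\psi_d)$, where $k_e,k_d>0$ and $\dot\psi_d$ is computed along the actual motion. Then a small heading error decays exponentially, and
$$|\dot e+k_ee|\le s\|\nabla\varphi\|\,|\psi-\psi_d| .$$
So for small initial errors $e\to0$ exponentially, even though the path is not circulable.

Finally, the flights (1) on a periodic path have bounded yaw rate. The scaling $(z,t)\mapsto(\Lambda z,\Lambda t)$ preserves $s$, $\mu$, $K$ and $d$, and it divides yaw rates by $\Lambda$. Hence each example, once sufficiently enlarged, can be followed exactly within any given positive bank limit.

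## V. CONCLUSIONS

The airspeed assumption of [1] extends to $\mu<1$ for staying on a time-varying closed path, but this does not suffice for circulating it. For smooth simple closed paths of bounded length, the circulation threshold is $1/\sqrt2$ for ellipses, $(4+o(1))/K$ for total absolute curvature at most $K$, and $d^{-2+o(1)}$ for degree at most $d$. In a cloud sampling mission, a vanishing tracking error therefore does not certify that the UAV goes around the cloud.

We have not determined the exact threshold for convex paths, nor whether $d^2\mu_d^*$ stays bounded.
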